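# Optimal Decay of the Observer Error of an In-Domain Actuated Vibrating String under Uniformly Stable Output Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Luenberger observers for a uniform clamped–free string whose only measurement is the velocity integrated over an actuator patch, taken without noise. For every placement at which the patch detects all modes, we determine the best worst-case decay of smooth initial errors over all time-dependent gains with uniformly stable error dynamics. The upper and lower bounds agree up to constant factors in amplitude and time. An optimal gain is constructed, and its overshoot can be made arbitrarily small. If the end points of such a patch are rational multiples of the string length, the worst-case energy for initial errors in the domain of the generator decays like $t^{-1}$ under a constant collocated gain. The best exponent is then $2$ for non-decreasing collocated gains, $4/3$ for bounded uniformly stable gains, and $4$ for all uniformly stable gains.

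## I. Introduction

Estimating the state of a vibrating structure from a scalar measurement is a basic task in the control of partial differential equations. For a conservative system with discrete spectrum, collocated damping yields asymptotic stability when all modes are observed, see e.g. [1], whereas a bounded feedback of finite rank cannot yield exponential stability [2]. The relevant question is therefore how fast smooth solutions decay, and its study goes back to [3]. Chill, Paunonen, Seifert, Stahn and Tomilov [4] obtain decay rates and converse bounds for constant collocated damping. In the presence of a spectral gap, these determine the polynomial rate from the modal output coefficients. Zuyev and Kalosha [5] prove the corresponding upper bound for an observer by means of a Riesz basis. The influence of the arithmetic of an actuator position is known from piezoelectric beams [6] and pointwise damped strings [7].

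Other gains offer more freedom. For constant non-collocated gains, the assignable eigenvalue shifts are those whose quotients by the modal coefficients are square summable [8], [9]. In finite dimensions, periodic feedback can assign the dynamics over one period [10], [11], and rotations can carry undamped directions into damped ones [12]. Time-dependent damping that acts on the entire velocity can produce arbitrarily fast exponential decay [13]. These works do not identify the best rate that a time-dependent gain can extract from a single patch.

For the in-domain actuated string, a port-Hamiltonian observer with a constant collocated gain was proposed in [14]. Malzer, Rams, Kolar and Schöberl [15] proved its asymptotic stability, without a rate, provided that no eigenfunction has zero mean over the patch. The aim of the present paper is to find the precise rate of this observer and the best rate over all uniformly stable choices of its gain. Section II introduces the classes of gains, and Section III states the result for the string. The main contributions are

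i) a lower bound that holds for every uniformly stable gain, however large or rapidly varying, see Subsection IV-D, and

ii) a gain that attains this bound whenever the patch detects all modes, see Subsection IV-E.

For almost all placements, and for all rational ones that detect every mode, the resulting exponent is four times the sharp exponent of constant collocated damping. Subsections IV-B and IV-C give the precise asymptotics for the observer of [15] and the best exponent when its gain is allowed to increase. Subsection IV-F evaluates all exponents.

## II. Observer Design based on Time-Dependent Output Injection

Let $\mathcal X$ be a real Hilbert space with energy $\frac12\|\cdot\|^2$, let $\mathcal A$ be skew-adjoint with bounded inverse, and let $b\in\mathcal X$. We consider a lossless port-Hamiltonian plant and its observer,

$$\dot\chi=\mathcal A\chi+bu,\qquad \bar y=\langle\chi,b\rangle,\qquad \dot{\hat\chi}=\mathcal A\hat\chi+bu+K(t)\big(\bar y-\langle\hat\chi,b\rangle\big).$$

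A *gain* is a piecewise continuous, locally bounded function $K:[0,\infty)\to\mathcal X$. The error $x=\chi-\hat\chi$ obeys

$$\dot x=\mathcal Ax-K(t)y,\qquad y=\langle x,b\rangle. \tag{1}$$

Let $U(t,s)$ be the transition operator of (1). We call the gain *uniformly stable* if

$$M=\sup_{t\ge s\ge0}\|U(t,s)\|<\infty .$$

Thus an error introduced at any instant is amplified by at most the factor $M$. We distinguish four classes:

- $\mathcal K_1$: the gains $K=kb$ with a constant $k>0$, as in [14], [15];
- $\mathcal K_2$: the gains $K=k(t)b$ with $k\in C^1$ positive and non-decreasing;
- $\mathcal K_3$: the uniformly stable gains with $\sup_t\|K(t)\|<\infty$;
- $\mathcal K_4$: all uniformly stable gains.

In the first two classes, the power balance

$$\tfrac{\mathrm d}{\mathrm dt}\|x\|^2=-2k|y|^2 \tag{2}$$

gives $M=1$. By the uniform boundedness principle, $\mathcal K_3$ contains every constant gain for which (1) is asymptotically stable.

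The worst-case decay for initial errors of smoothness $r>0$ is measured by

$$\mathcal E_r(t)=\big\|U(t,0)|\mathcal A|^{-r}\big\|^2,\qquad \mathcal E=\mathcal E_1 .$$

In particular, $\mathcal E(t)$ is the supremum of $\|x(t)\|^2$ over $\|\mathcal Ax(0)\|\le1$. If $M<\infty$ and $\mathcal E(t)\to0$, then by density every error of finite energy tends to zero.

## III. Observer Design for the Vibrating String

After rescaling, the string of [15] has unit length, density and tension:

$$w_{tt}=w_{zz}+g(z)u,\qquad w(0,t)=w_z(1,t)=0 .$$

Here $g$ is the indicator function of the patch $[z_1,z_2]$, with $0\le z_1<z_2\le1$. With $p=w_t$, the framework of Section II applies to

$$\mathcal X=\{w\in H^1(0,1):w(0)=0\}\times L^2(0,1),\qquad \|(w,p)\|^2=\int_0^1\big(|w_z|^2+|p|^2\big)\,\mathrm dz,$$

with $b=(0,g)$ and $\mathcal A(w,p)=(p,w_{zz})$. The domain of $\mathcal A$ consists of all $(w,p)\in H^2\times H^1$ with $w(0)=p(0)=w_z(1)=0$. The components of $K$ are the gain functions called $k_1,k_2$ in [15].

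We compute in the complexification of $\mathcal X$, which leaves operator norms unchanged. Inner products are linear in the first argument. Put $\omega_{\pm n}=\pm(n-\frac12)\pi$ for $n\ge1$. The vectors

$$e_n=\Big(\frac{\sin(|\omega_n|z)}{i\omega_n},\ \sin(|\omega_n|z)\Big),\qquad n\in\mathbb Z\setminus\{0\},$$

form an orthonormal basis with $\mathcal Ae_n=i\omega_ne_n$ and $\bar e_n=e_{-n}$. We write $x_n=\langle x,e_n\rangle$, and modal sums run over $\mathbb Z\setminus\{0\}$ unless limits are shown. The coordinates of $b$ are

$$b_n=\frac{\delta_n}{|\omega_n|},\qquad \delta_n=\cos(\omega_nz_1)-\cos(\omega_nz_2)=2\sin(\pi q\alpha)\sin(\pi q\beta), \tag{3}$$

where $q=2|n|-1$, $\alpha=(z_1+z_2)/4$ and $\beta=(z_2-z_1)/4$. Note that $|\delta_n|\le2$ and $\delta_1>0$.

The placement is called *admissible* if no $\delta_n$ vanishes. By (3), this means that neither $\alpha$ nor $\beta$ is a fraction with odd denominator. The condition on the patch length given in [15] does not suffice for this. For example, a patch centred at $z=2/3$ has $\delta_2=0$ whatever its length.

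For an admissible placement, we associate a time scale with each class:

$$\tau_1(N)=\max_{1\le n\le N}\frac{\omega_n^2}{\delta_n^2},\qquad \tau_2(N)=\max_{1\le n\le N}\frac{\omega_n}{\delta_n^2},$$

$$\tau_3(N)=\Big(\sum_{n=1}^N\frac{\omega_n^2}{\delta_n^2}\Big)^{1/2},\qquad \tau_4(N)=\Big(\sum_{n=1}^N\frac1{\delta_n^2}\Big)^{1/2}.$$

Furthermore, we set

$$N_j(t)=\min\{N\ge1:\tau_j(N)\ge t\},\qquad \mu=\limsup_{n\to\infty}\frac{\log(1/|\delta_n|)}{\log n}.$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the placement, the gain and fixed parameters, but not on time or mode numbers.

**Theorem.** *If the placement is not admissible, no gain makes all errors tend to zero. If it is admissible, the following statements hold.*

*(a) Every gain $kb\in\mathcal K_1$ makes (1) asymptotically stable. With $F(t)=\max_n\omega_n^{-2}e^{-2kb_n^2t}$, for each $\varepsilon\in(0,1)$ and all sufficiently large $t$,*

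$$(1-\varepsilon)F\big((1+\varepsilon)t\big)\le\mathcal E(t)\le(1+\varepsilon)F\big((1-\varepsilon)t\big). \tag{4}$$

*If $z_1,z_2$ are rational, then $t\,\mathcal E(t)\to1/(2ek\min_n\delta_n^2)$.*

*(b) Let $j\in\{3,4\}$. Every gain in $\mathcal K_j$ satisfies*

$$\mathcal E_r(t)\ge c_r\,N_j(Ct)^{-2r}\qquad(r>0,\ t\ge1). \tag{5}$$

*Conversely, for every $\varepsilon>0$ there is a single gain in $\mathcal K_j$ with $M\le1+\varepsilon$ and*

$$\mathcal E_r(t)\le C_r\,N_j(ct)^{-2r}\qquad(r>0,\ t\ge1). \tag{6}$$

*(c) Let $j\in\{1,2,3,4\}$ and $\gamma>0$. Some gain in $\mathcal K_j$ achieves $\mathcal E(t)=O(t^{-2/\gamma})$ if and only if $\tau_j(N)=O(N^\gamma)$.*

*(d) The supremum of the exponents $s$ for which $\mathcal E(t)=O(t^{-s})$ is achievable is given by the following table, with $1/\infty=0$. In the first row the suprema are attained.*

| Admissible placement | $\mathcal K_1$ | $\mathcal K_2$ | $\mathcal K_3$ | $\mathcal K_4$ |
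|---|---|---|---|---|
| $z_1,z_2$ rational | $1$ | $2$ | $4/3$ | $4$ |
| any other (then $1\le\mu\le\infty$) | $\frac1{1+\mu}$ | $\frac2{1+2\mu}$ | $\frac2{1+\mu}$ | $\frac2\mu$ |
| almost every (then $\mu=1$) | $1/2$ | $2/3$ | $1$ | $2$ |

The stability criterion is classical [1], and the case $j=1$ of (c) follows from [4], see also [5]. Both are included for comparison. The new content is the refinement (4) and the results for $\mathcal K_2$, $\mathcal K_3$ and $\mathcal K_4$. The scale $\tau_3$ is the one suggested by the pole-assignment condition of [8], [9].

## IV. Observer Convergence

We first settle well-posedness and collect two modal formulas. We then treat collocated gains, prove the two halves of (b), and finally evaluate the time scales.

### A. Well-posedness and Modal Estimates

The substitution $\xi=e^{-t\mathcal A}x$ turns the mild form of (1) into

$$\dot\xi=-G(t)\,\mathcal C(t)\xi,\qquad G(t)=e^{-t\mathcal A}K(t),\qquad \mathcal C(t)\xi=\sum_nb_n\xi_ne^{i\omega_nt}. \tag{7}$$

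The coefficient $G\mathcal C$ is a bounded operator and is piecewise continuous in norm. Hence (7) has a unique transition operator $W(t,s)$. It satisfies $U(t,s)=e^{t\mathcal A}W(t,s)e^{-s\mathcal A}$ and

$$\partial_sW(t,s)=W(t,s)G(s)\,\mathcal C(s). \tag{8}$$

Equation (7) also justifies (2) for mild solutions. We shall often use that the functions $e^{i\omega_nt}$ are orthogonal on every interval of length $2$ and change sign under $t\mapsto t+2$.

For $m\ne n$ we have

$$\frac{|b_m|}{|\omega_m-\omega_n|}\le\frac2{|\omega_n|}\Big(\frac1{|\omega_m|}+\frac1{|\omega_m-\omega_n|}\Big).$$

Since $\sum_m\omega_m^{-2}=1$ and $\sum_{m\ne n}(\omega_m-\omega_n)^{-2}=\frac13$, it follows that

$$\sum_{m\ne n}\frac{b_m^2}{(\omega_m-\omega_n)^2}\le\frac{10}{\omega_n^2}. \tag{9}$$

For complex $\sigma$ with $|\sigma|\le1$, define

$$v_n(\sigma)=\sum_{m\ne n}\frac{b_m\,e_m}{\sigma+i(\omega_n-\omega_m)}\in\mathcal D(\mathcal A),\qquad h_n(\sigma)=\langle v_n(\sigma),b\rangle .$$

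By (9), both are $O(1/|n|)$, uniformly in $\sigma$. Let $\mathcal A_k=\mathcal A-k\langle\cdot,b\rangle b$. Whenever $1+kh_n(\sigma)\ne0$, put

$$a=-\frac{kb_n}{1+kh_n(\sigma)},\qquad \phi=e_n+a\,v_n(\sigma).$$

Then $k\langle\phi,b\rangle=-a$ and $(i\omega_n+\sigma-\mathcal A)v_n(\sigma)=b-b_ne_n$. Consequently,

$$(\mathcal A_k-i\omega_n-\sigma)\phi=(ab_n-\sigma)e_n. \tag{10}$$

If some $b_n$ vanishes, then $\operatorname{Re}(e^{i\omega_nt}e_n)$ solves (1) for every gain and has constant positive energy. This proves the first assertion of the theorem. From now on the placement is admissible.

### B. Asymptotics for a Constant Collocated Gain

To prove (a), we use eigenvectors that are quadratically close to $(e_n)$, as in [5], [9]. Here the closeness also survives multiplication by $\omega_n$, which gives the sharp constant.

For large $|n|$, the map $\sigma\mapsto-kb_n^2/(1+kh_n(\sigma))$ sends the closed unit disc continuously into itself. It therefore has a fixed point $\sigma_n$. By (10), $\mathcal A_k$ has the eigenvalue $\lambda_n=i\omega_n+\sigma_n$ with an eigenvector $\phi_n$, where

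$$\sigma_n=-kb_n^2\big(1+O(1/|n|)\big),\qquad \|\phi_n-e_n\|=O(n^{-2}). \tag{11}$$

The matrix of $\mathcal A_k$ in the basis $(e_n)$ is symmetric. Conjugating the coordinates of $\phi_n$ thus gives an eigenvector $\psi_n$ of $\mathcal A_k^*$ for $\bar\lambda_n$. We normalise it by $\langle\phi_n,\psi_n\rangle=1$, which preserves $\|\psi_n-e_n\|=O(n^{-2})$. The $\lambda_n$ are distinct, so $\langle\phi_m,\psi_n\rangle=0$ for $m\ne n$.

For large $N$, let $Q$ be the orthogonal projection onto the modes $|n|>N$, and set

$$\Phi x=\sum_{|n|>N}x_n\phi_n,\qquad \Psi x=\sum_{|n|>N}\langle x,\psi_n\rangle e_n,\qquad S(t)x=\sum_{|n|>N}e^{\lambda_nt}x_ne_n .$$

The operators $\Phi-Q$ and $\mathcal A(\Psi-Q)$ have Hilbert–Schmidt norm $O(N^{-1/2})$. Since $\Psi\Phi=Q$, the operator $\Pi=\Phi\Psi$ is a projection, and

$$e^{t\mathcal A_k}\Pi=\Phi S(t)\Psi=\Pi e^{t\mathcal A_k}.$$

The projection $I-\Pi$ is compact and hence has finite rank.

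Every eigenvalue of $\mathcal A_k$ has negative real part. Otherwise, by (2), an eigenvector would satisfy $y=0$ and would be a multiple of some $e_n$ with $b_n=0$. Therefore $e^{t\mathcal A_k}(I-\Pi)$ decays exponentially and $S(t)\to0$ strongly. This proves asymptotic stability.

Next, we write

$$e^{t\mathcal A_k}\Pi\mathcal A^{-1}=\Phi\,\big(S(t)\mathcal A^{-1}\big)\,\big(\mathcal A\Psi\mathcal A^{-1}\big).$$

Both outer factors differ from $Q$ by $O(N^{-1/2})$. Thus, uniformly in $t$,

$$\|e^{t\mathcal A_k}\Pi\mathcal A^{-1}\|^2=\big(1+O(N^{-1/2})\big)\max_{|n|>N}\omega_n^{-2}e^{2t\operatorname{Re}\sigma_n}.$$

Choosing $\omega_n$ of order $\sqrt t$ shows that $F(t)\ge c/t$ for $t\ge1$. For fixed $N$, the terms $|n|\le N$ in $F$ and the operator $e^{t\mathcal A_k}(I-\Pi)$ are therefore negligible as $t\to\infty$. Taking first $N$ and then $t$ large, we obtain (4) from (11).

For rational end points, $(\delta_n)_{n\ge1}$ is periodic. Let $\delta_*=\min_n|\delta_n|>0$. Then

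$$F(t)\le\max_{\omega>0}\omega^{-2}e^{-2k\delta_*^2t/\omega^2}=\frac1{2ek\delta_*^2t}.$$

This bound is attained asymptotically along an arithmetic progression on which $|\delta_n|=\delta_*$. This completes (a).

Finally, $b_n^2\ge cn^{-\gamma}$ for $n\ge1$ implies $F(t)=O(t^{-2/\gamma})$. The converse follows from $F(b_n^{-2})\ge e^{-2k}\omega_n^{-2}$. Hence (c) holds for $j=1$.

### C. Decay for a Non-Decreasing Collocated Gain

We now prove (c) for $j=2$, beginning with necessity. The number $h_n=h_n(0)$ is purely imaginary, and

$$i\omega_nh_n=\sum_{m\ne n}b_m^2+\sum_{m\ne n}\frac{b_m^2\,\omega_m}{\omega_n-\omega_m}\longrightarrow\|b\|^2\qquad(n\to\infty),$$

because the last sum is $O(n^{-1}\log n)$. For large $n$, define $a(t)$ and $\phi(t)$ as in Subsection IV-A, with $\sigma=0$ and $k=k(t)$. Since $|1+kh_n|^2=1+k^2|h_n|^2$ and $k$ is non-decreasing,

$$|a(t)|\le\frac{|b_n|}{|h_n|}\le C|\delta_n|,\qquad \int_0^\infty|\dot a|\,\mathrm dt\le\int_0^\infty\frac{|b_n|\,\mathrm dk}{1+k^2|h_n|^2}\le C|\delta_n| .$$

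By (10), the function $e^{i\omega_nt}\phi(t)$ solves (1) with the additional forcing $e^{i\omega_nt}(\dot a\,v_n(0)-ab_ne_n)$. Variation of constants and $M=1$ yield

$$\|U(t,0)e_n-e^{i\omega_nt}e_n\|\le C(1+\delta_n^2t)/\omega_n .$$

For large $n$ and $t_n=c\,\omega_n/\delta_n^2$ with $c$ small, the right-hand side is at most $\frac12$. Hence $\mathcal E(t_n)\ge1/(4\omega_n^2)$. The rate $O(t^{-2/\gamma})$ therefore forces $t_n=O(n^\gamma)$, that is, $\tau_2(N)=O(N^\gamma)$.

For sufficiency, assume $\delta_n^2\ge c|\omega_n|^{1-\gamma}$, which implies $\gamma\ge1$. We choose

$$k(t)=(1+\eta t)^{1/\gamma},\qquad 0<\eta\le1 .$$

The constants below do not depend on $\eta$. Let $x(0)$ be real with $\|\mathcal Ax(0)\|\le1$. The kernel $H(s)=\sum_nb_n^2e^{i\omega_ns}$ belongs to $H^1_{\rm loc}$, and variation of constants gives

$$\sum_nb_nx_n(t)e^{i\omega_ns}=y(t+s)+f(s),\qquad f(s)=\int_0^sH(s-s')\,(ky)(t+s')\,\mathrm ds'. \tag{12}$$

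First, we bound $\|\mathcal Ax\|$. Equation (12) with $t=0$ shows that $y\in C^1$. Thus $x$ is a classical solution, and $\dot x$ is a mild solution of the differentiated equation. Using $0\le\dot k\le k$, we find

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\dot x\|^2=-k\dot y^2-\dot ky\dot y\le\frac{\dot k^2}{4k}y^2\le\tfrac14ky^2 .$$

By (2), it follows that $\|\dot x\|\le C$. The identity $ky\,\mathcal A^{-1}b=x-\mathcal A^{-1}\dot x$ then bounds $ky$. Consequently, $\|\mathcal Ax(t)\|\le C_0$ for all $t$.

Second, we compare the dissipation with the undamped output, following the idea of [16] but keeping track of the gain. Fix $t$ and put

$$\kappa=k(t),\qquad \Delta=\|x(t)\|^2-\|x(t+4)\|^2 .$$

On $[t,t+4]$ we have $\kappa\le k\le5\kappa$. Hence (2) and (12) give

$$\|y(t+\cdot)\|_{L^2(0,4)}^2\le\Delta/\kappa,\qquad \|f\|_{H^1(0,4)}^2\le C\kappa\Delta .$$

The window $\zeta(s)=1-|s-2|/2$ vanishes at $0$ and $4$, and $\zeta(s)+\zeta(s+2)=1$ on $[0,2]$. Orthogonality and an integration by parts therefore turn (12) into

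$$2b_nx_n(t)=\int_0^4\zeta(s)\,y(t+s)e^{-i\omega_ns}\,\mathrm ds+\frac1{i\omega_n}\int_0^4(\zeta f)'(s)e^{-i\omega_ns}\,\mathrm ds .$$

Bessel's inequality yields $\sum_{|\omega_n|\le\kappa}\delta_n^2|x_n(t)|^2\le C\kappa\Delta$. In this sum $\delta_n^2\ge c\kappa^{1-\gamma}$, while the remaining modes contribute at most $C_0^2\kappa^{-2}$ to $\|x(t)\|^2$. Thus, for some $c_0\in(0,1]$,

$$\Delta\ge c_0\kappa^{-\gamma}\big(\|x(t)\|^2-C_0^2\kappa^{-2}\big).$$

Now take $\eta=c_0/16$. If $\|x(t)\|^2\le2C_0^2k(t)^{-2}$, which is true at $t=0$, then

$$\|x(t+4)\|^2\le2C_0^2\kappa^{-2}(1-8\eta\kappa^{-\gamma})\le2C_0^2\kappa^{-2}(1+4\eta\kappa^{-\gamma})^{-2/\gamma}=2C_0^2k(t+4)^{-2}.$$

Induction and the monotonicity of the energy give $\mathcal E(t)=O(t^{-2/\gamma})$.

### D. A Lower Bound for All Uniformly Stable Gains

To prove (5), we construct initial errors that are large compared with the output they produce. Fix $t\ge1$ and put $\Theta(s)=W(t,s)G(s)$. By (8), every $x\in\mathcal X$ satisfies

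$$x-W(t,0)x=\int_0^t\Theta(s)\,\mathcal C(s)x\,\mathrm ds. \tag{13}$$

For $N\ge1$, let

$$f_n=\max\Big\{0,\,1-\frac{|\omega_n|}{2\omega_N}\Big\},\qquad f(s)=\sum_nf_ne^{i\omega_ns}.$$

Poisson summation gives $f(s)=2\sum_{l\in\mathbb Z}(-1)^l\mathcal F(s+2l)$, where $\mathcal F$ is the Fejér kernel on $\mathbb R$ with bandwidth $2\omega_N$. Since $\mathcal F\ge0$ has integral one, the integral of $|f|$ over any interval of length $2$ is at most $2$.

For $j=3$ we take $x_n=f_n/b_n$. Then $\mathcal C(s)x=f(s)$, so the norm of (13) is at most $M(t+2)\sup_s\|K(s)\|$.

For $j=4$ no bound on $\Theta$ is available. However, applying (8) to the fundamental mode gives

$$\Theta(s)=b_1^{-1}e^{-i\omega_1s}\,\partial_s\big(W(t,s)e_1\big),\qquad \|W(t,s)e_1\|\le M. \tag{14}$$

We take $x_n=f_n/(i\omega_nb_n)$. The output $y_0(s)=\mathcal C(s)x$ satisfies $y_0'=f$ and $y_0(s+2)=-y_0(s)$, and hence $|y_0|\le1$. Inserting (14) into (13) and integrating by parts, we obtain

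$$\|x-W(t,0)x\|\le\frac M{b_1}\Big(2+\int_0^t\big(|f|+\omega_1|y_0|\big)\,\mathrm ds\Big)\le\frac{4M}{b_1}(1+t).$$

This bound does not involve the size of the gain.

In both cases the norm of (13) is at most $C_1t$, with $C_1$ independent of $N$ and $t$. Moreover, $x$ is real, and $\|x\|\ge\tau_j(N)/\sqrt2$ because $f_n\ge\frac12$ for $|n|\le N$. The choice $N=N_j(3C_1t)$ thus gives $\|W(t,0)x\|\ge\frac12\|x\|$. All frequencies of $x$ have modulus less than $2\omega_N$. Therefore $\mathcal E_r(t)\ge\frac14(2\omega_N)^{-2r}$, which is (5).

### E. Construction of an Optimal Gain

The proof of (6) has three steps. We first assign the transition operator over one period, in the spirit of [10], [11], with a cost that does not depend on the number of modes involved. We then rotate weakly observed modes into well observed ones, an idea related to [12]. Finally, we repeat this operation on dyadic time scales.

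Put $\varrho_n=1/|b_n|$ if $j=3$ and $\varrho_n=1/|\delta_n|$ if $j=4$. In both cases $\varrho_n\ge1/|\delta_n|$ and $\tau_j(N)^2=\sum_{n=1}^N\varrho_n^2$. Fix $\eta\in(0,\frac14)$ with $(1+4\eta)/(1-4\eta)\le1+\varepsilon$.

*One period.* Let $\Gamma$ be a real operator whose columns $\Gamma e_n$ are mutually orthogonal and vanish for all but finitely many $n$. Assume that

$$\|I-\Gamma\|\le1,\qquad [\Gamma]:=\Big(\sum_n\varrho_n^2\|\Gamma e_n\|^2\Big)^{1/2}\le\eta. \tag{15}$$

On an interval $[T,T+2]$, define the real functions

$$\Theta(s)=\frac12\sum_n\frac{e^{-i\omega_ns}}{b_n}\,\Gamma e_n,\qquad V(s)=I-\int_s^{T+2}\Theta(s')\,\mathcal C(s')\,\mathrm ds' .$$

Then $V(T+2)=I$, and orthogonality of the exponentials gives $V(T)=I-\Gamma$. For intermediate $s$,

$$(I-V(s))e_m=\sum_nZ_{nm}\Gamma e_n,\qquad Z_{nm}=\frac{b_m}{2b_n}\int_s^{T+2}e^{i(\omega_m-\omega_n)s'}\,\mathrm ds' .$$

We have $|Z_{nn}|\le1$ and $|Z_{nm}|\le|b_m|/(|b_n||\omega_m-\omega_n|)$ for $m\neq n$. By (9),

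$$\sum_m|Z_{nm}|^2\le1+\frac{10}{\delta_n^2}\le16\varrho_n^2 .$$

Since the columns of $\Gamma$ are orthogonal, $I-V(s)$ has Hilbert–Schmidt norm at most $4\eta$. In particular $V(s)$ is invertible, and we can use the gain

$$K(s)=e^{s\mathcal A}V(s)^{-1}\Theta(s). \tag{16}$$

With this gain, (7) gives $\frac{\mathrm d}{\mathrm ds}(V\xi)=\Theta\mathcal C\xi-\Theta\mathcal C\xi=0$. Within the period, therefore,

$$W(t,s)=V(t)^{-1}V(s),\qquad W(T+2,T)=I-\Gamma .$$

Suppose that such periods are concatenated. Then every $W(t,s)$ has the form $V(t)^{-1}PV(s)$, where $P$ is a product of contractions and each $V$ belongs to the respective period. Hence

$$M\le\frac{1+4\eta}{1-4\eta}\le1+\varepsilon .$$

For $j=3$ we also have $\|\Theta(s)\|=[\Gamma]/2$, so $\|K(s)\|\le\eta/(2-8\eta)$. Every concatenation thus belongs to $\mathcal K_j$.

*Damping the first $N$ modes.* The sequence $(\delta_n)_{n\ge1}$ is a non-zero finite combination of geometric sequences with ratios of modulus one. Its mean square therefore converges to a positive limit. As the sequence is bounded, there is $d>0$ such that $\{n\ge1:|\delta_n|\ge d\}$ has positive lower density. For every $N\ge1$ we can thus select distinct indices $m(1),\dots,m(N)\in(N,CN]$ with $|\delta_{m(n)}|\ge d$.

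Put $l_n=((N+1)/n)^{1/4}\ge1$ for $1\le n\le N$, so that $\sum_{n=1}^Nl_n^2\le3N$. With $\theta=4-j$, we have $\varrho_{m(n)}\le CN^\theta$ and $\tau_j(N)^2\ge cN^{2\theta+1}$. Consequently,

$$\sum_{n=1}^N\big(\varrho_n^2+l_n^2\varrho_{m(n)}^2\big)\le C\tau_j(N)^2. \tag{17}$$

For an integer $J\ge1$, define two real contractions, both of which fix all basis vectors not mentioned:

- $R$ rotates by the angle $\pi/(2J)$ in each of the oriented planes $(e_n,e_{m(n)})$ and $(e_{-n},e_{-m(n)})$, $1\le n\le N$;
- $D$ multiplies $e_{\pm m(n)}$ by $e^{-l_n/J}$, $1\le n\le N$.

Each of $I-R$, $I-D$ and $I-R^{-1}$ has orthogonal columns. The non-zero columns have norm at most $\pi/(2J)$ for the rotations and at most $l_n/J$ for $D$. By (17), all three operators satisfy $[\Gamma]\le C_2\tau_j(N)/J$, with $C_2$ independent of $N$ and $J$.

If $J\ge C_2\tau_j(N)/\eta$, then (15) holds, and (16) realises $R^{-J}D^JR^J$ in time $6J$. This operator multiplies $e_{\pm n}$ by $e^{-l_n}$ for $1\le n\le N$ and fixes every other basis vector exactly.

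*The schedule.* Fix an integer $J_0\ge C_2/\eta$. In stage $\nu=0,1,2,\dots$ we apply the preceding operation with

$$N=N_j(2^\nu)-1,\qquad J=2^\nu J_0 .$$

If $N=0$, we use the zero gain for the time $6J$. Otherwise $\tau_j(N)<2^\nu$, so the requirement on $J$ is met.

Stage $\nu$ ends at $t_\nu=6J_0(2^{\nu+1}-1)$. At that time $W(t_\nu,0)$ is a diagonal contraction. For $1\le n\le N$, its entries at $\pm n$ are at most $e^{-l_n}\le C_r(n/(N+1))^r$. It follows that

$$\mathcal E_r(t_\nu)\le C_rN_j(2^\nu)^{-2r}.$$

For $t_\nu\le t\le t_{\nu+1}$ we have $\mathcal E_r(t)\le M^2\mathcal E_r(t_\nu)$ and $2^\nu\ge t/(24J_0)$. This proves (6) with $c=1/(24J_0)$ for $t\ge t_0$. For $t\le t_0$ it holds because $N_j(ct)=1$.

Statement (b) is now proved. The relations $\tau_j(N_j(t))\ge t$ and $N_j(\tau_j(N))\le N$ show that $\tau_j(N)=O(N^\gamma)$ is equivalent to $N_j(t)\ge ct^{1/\gamma}$. Hence (c) follows for $j=3,4$.

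### F. Influence of the Patch Placement

It remains to deduce (d) from (c). For rational end points, $|\delta_n|$ is bounded above and below by positive constants. Then $\tau_1,\dots,\tau_4$ have the orders $N^2$, $N$, $N^{3/2}$ and $N^{1/2}$, which gives the first row.

Otherwise $\alpha$ or $\beta$ is irrational. Let $\|\cdot\|_{\mathbb Z}$ denote the distance to the nearest integer. By (3), $|\delta_n|$ is comparable to $\|q\alpha\|_{\mathbb Z}\|q\beta\|_{\mathbb Z}$. Consecutive continued-fraction denominators of an irrational number are coprime, so infinitely many of them are odd. For these, $|\delta_n|\le C/q$, and hence $\mu\ge1$.

For $\varepsilon>0$, the subset of the unit square on which $\|q\alpha\|_{\mathbb Z}\|q\beta\|_{\mathbb Z}<q^{-1-\varepsilon}$ has measure $O(q^{-1-\varepsilon}\log q)$. By the Borel–Cantelli lemma, $\mu=1$ almost everywhere. The non-admissible placements lie on countably many lines and form a null set.

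The growth exponents of $\tau_1$ and $\tau_2$ are $2+2\mu$ and $1+2\mu$ by definition. Single terms show that those of $\tau_3$ and $\tau_4$ are at least $1+\mu$ and $\mu$, which settles the case $\mu=\infty$. Since $\tau_3(N)\le\omega_N\tau_4(N)$, it suffices to prove for every finite $\mu'>\mu\ge1$ that

$$\tau_4(N)^2\le CN^{2\mu'}\log^2(2N). \tag{18}$$

We use dyadic counting, as is customary for sums of reciprocals of fractional parts, see e.g. [17]. An extra step is needed because only odd $q$ are controlled.

Consider the lattice of covolume one

$$\Lambda=\{(q,\ q\alpha-m_1,\ q\beta-m_2):q,m_1,m_2\in\mathbb Z\}.$$

Call a point *odd* if its first coordinate is odd. By admissibility and the definition of $\mu$, every odd point $v$ satisfies

$$|v_1|^{\mu'}|v_2v_3|\ge c. \tag{19}$$

Suppose that the box $\mathcal B=[-2N,2N]\times[-A,A]\times[-B,B]$ contains an odd point $v$, and put $Y=N^{\mu'}AB$. We claim that $\mathcal B$ contains at most $CY^2$ lattice points.

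Scale the coordinates so that $\mathcal B$ is the unit ball of the maximum norm. Let $v'$ be a shortest non-zero lattice vector and $\lambda\le1$ its norm. Choose a coordinate in which $v'$ has modulus $\lambda$. There is an even integer $l$ with $|l|\lambda\le1$ such that this coordinate of $v-lv'$ has modulus at most $2\lambda$. The other two have modulus at most $2$. The point $v-lv'$ is still odd. Returning to the original coordinates and using (19) together with $\lambda^{\mu'}\le\lambda$, we find $Y\ge c/\lambda\ge c$.

If the lattice points of $\mathcal B$ lie in a plane through the origin, a packing argument in that plane bounds their number by $(1+2/\lambda)^2\le CY^2$. Otherwise $\mathcal B$ contains three independent lattice vectors. Their parallelepiped lies in $3\mathcal B$ and contains a fundamental domain of $\Lambda$. The number of points is then at most $\operatorname{vol}(4\mathcal B)\le CNAB\le CY\le CY^2$. This proves the claim.

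Finally, we group the odd $q\in[1,2N]$ according to

$$A/2<\|q\alpha\|_{\mathbb Z}\le A,\qquad B/2<\|q\beta\|_{\mathbb Z}\le B,$$

with dyadic $A,B\le1$. By (19), only $O(\log^2(2N))$ groups are non-empty. By the claim, each contributes at most $CY^2/(AB)^2=CN^{2\mu'}$ to $\tau_4(N)^2$. This gives (18) and completes the proof of the theorem. ∎

## V. Conclusion and Outlook

For every admissible patch, the best worst-case decay over all uniformly stable gains is determined by $\tau_4$, up to constant factors in amplitude and time. It can be attained with arbitrarily small overshoot. For admissible rational placements, this raises the energy decay for initial errors in $\mathcal D(\mathcal A)$ from $t^{-1}$ for the observer of [15] to $t^{-4}$, with the same measurement. A slow linear increase of the collocated gain already gives $t^{-2}$ and keeps the error energy monotone.

The gains in $\mathcal K_2$ and $\mathcal K_4$ may grow without bound, and the analysis assumes an exact model and a noise-free output. The effect of noise is a natural subject for further work. We have also not determined the best rate for collocated gains $k(t)\ge0$ that are not monotone.
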